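# Robust Strictly Positive Real Synthesis of Nearly Linear Order for Complex Structured Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $G$ be a stable $d\times d$ transfer matrix of McMillan degree $N$, subject to complex block-diagonal uncertainty. One structured filter (a $D$-scaling) can make the whole uncertain family strictly positive real only if the scaled upper bound on the structured singular value is below one at every frequency. We prove that, if this condition holds with relative margin $\varepsilon$, such a filter exists with order $O(N\varepsilon^{-1}\log^2(2d/\varepsilon))$, wherever the poles of $G$ lie. Examples with two repeated blocks and $d=O(1/\varepsilon)$ require order $\Omega(N/\varepsilon)$. When no block is repeated, $d$ can be replaced in the bound by $N(1+\log\frac1{1-\rho})$, where $\rho$ is the largest modulus of a discrete-time pole. The bound is then independent of the number and sizes of the blocks.

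**Keywords** Robust Stability, Strict Positive Realness, Structured Singular Value, Dynamic Scaling, Filter Order

## 1 Introduction

Robust strictly positive real (SPR) synthesis asks for one filter that makes every member of an uncertain family SPR [1, 6]. The order of the filter decides whether the design is a convex problem of manageable size. Yu and Wang [21] showed that a Hurwitz segment of polynomials of degree $n$ has a common SPR numerator of degree $n$; another proof appears in [18]. For monic interval polynomials the same statement holds exactly when $n\le9$ [19, 20]. Remark 2 of [21] points to multilinear families as a further goal.

Multilinear families arise when many uncertain parameters close separate loops around a multivariable plant. For complex parameters and blocks, the standard filters are the $D$-scalings of structured singular value theory [10, 12]. A constant scaling at one frequency is found by convex optimization. If a scaling exists at every frequency, approximation gives a rational one of some order [4, 13]. That argument depends on the modulus of continuity and the conditioning of the unknown scalings. In practice one fits frequency data, or lengthens a basis until a linear matrix inequality becomes feasible [16]. This leaves the following question.

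*Suppose that a scaling exists at each frequency separately. How large must the order of a single filter be, and how does it depend on the plant order and on the number of uncertain blocks?*

This paper shows that, for complex uncertainty and relative margin $\varepsilon$, the worst-case order is $N/\varepsilon$ up to a squared logarithm. The lower bound uses repeated blocks of size about $1/\varepsilon$. For non-repeated blocks we also give an upper bound in which the number of blocks does not appear, at the price of a doubly logarithmic dependence on the damping. I know of no earlier bound that is even polynomial in $N$, $d$ and $1/\varepsilon$ for general complex structures.

The proof balances two operations. Smoothing a scaling in frequency increases singular values by a total amount controlled by the McMillan degree. A bounded correction at each frequency removes this increase. A fixed point of the two operations is regular enough to be replaced by a polynomial.

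Several ingredients are classical: subharmonicity and convexity of singular values [3, 15], matrix spectral factorization [5, 17], and interpolation of quadratic norms by parallel sums [2, 9]. The final step follows the idea of Demailly's Bergman kernel approximation [8].

## 2 Main Results

We work in discrete time; Remark 2 covers continuous time. The unit circle is $\mathbb T$, $\|\cdot\|$ is the spectral norm, and $C$ denotes absolute constants that may change from line to line. A rational matrix is *stable* if it has no pole in $|z|\ge1$, including $\infty$.

A *structure* is an algebra of $d\times d$ matrices
$$\mathcal A=\{\operatorname{diag}(X_1\otimes I_{n_1},\dots,X_m\otimes I_{n_m}):X_i\in\mathbb C^{r_i\times r_i}\}.$$
Its uncertainties are the matrices $\Delta=\operatorname{diag}(I_{r_i}\otimes\Delta_i)$ with $\|\Delta\|\le1$. It is *non-repeated* if all $r_i=1$. For a stable $G$ put
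$$\beta(G)=\sup_{z\in\mathbb T}\ \inf_{X\in\mathcal A\text{ invertible}}\|XG(z)X^{-1}\|,\qquad Z_\Delta=(I+\Delta G)(I-\Delta G)^{-1}.$$

**Definition 1** A rational matrix $Z$ is SPR if it is stable and $Z+Z^*\succ0$ on $\mathbb T$. A *filter* is an $\mathcal A$-valued rational matrix $D$ with $D$ and $D^{-1}$ stable. Its *order* is the largest degree of its entries. It is a *robust SPR filter* for $G$ if $DZ_\Delta D^{-1}$ is SPR for every uncertainty $\Delta$.

**Property 1** A filter is a robust SPR filter if and only if $\|DGD^{-1}\|<1$ on $\mathbb T$. In particular, $\beta(G)<1$ is necessary.

Indeed, with $F=\Delta DGD^{-1}$, the Hermitian part of $DZ_\Delta D^{-1}$ is $(I-F)^{-*}(I-F^*F)(I-F)^{-1}$. The maximum principle gives stability, and $\Delta=I$ gives necessity.

**Theorem 1** Let $G$ be a stable $d\times d$ matrix of McMillan degree $N\ge1$. Let $0<\varepsilon\le1$, and suppose $(1+\varepsilon)\beta(G)\le1$. Then $G$ has a robust SPR filter $D(z)=\sum_{j=0}^kD_jz^{-j}$, real if $G$ is real, with the following bounds.

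(i) For every structure, one can take
$$k\le C\,\frac N\varepsilon\,\log^2\frac{2d}\varepsilon .$$

(ii) For a non-repeated structure, one can take
$$k\le C\,\frac N\varepsilon\,\log^2\frac{2N\lambda}\varepsilon ,\qquad \lambda=1+\log\frac1{1-\rho},$$
where $\rho$ is the largest modulus of a pole of $G$.

**Theorem 2** Let $N\ge4$ and $0<\varepsilon\le1/900$. In each case below there is a real stable $G$ of McMillan degree at most $N$, with all poles at $0$ and $(1+\varepsilon)\beta(G)\le1$, for which every robust SPR filter has order at least $k_0$.

(i) There are two scalar blocks and two repeated scalar blocks, $d\le4+1/(10\varepsilon)$, and $k_0=\frac12\lfloor N/2\rfloor\lfloor1/(20\varepsilon)\rfloor$.

(ii) All blocks are non-repeated scalars, and $k_0=\lfloor N/4\rfloor\bigl(\frac1{100\sqrt\varepsilon}-3\bigr)$.

We first prove Theorem 1. This requires some notation, two known facts and five lemmas.

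Let $a$ be the monic pole polynomial of $G$. It has degree $N$, and its product with any minor of $G$ is a polynomial. Put
$$a^\#(z)=z^N\overline{a(1/\bar z)},\qquad B=a/a^\#,\qquad g=\log^+(1/|B|),$$
$$h=g+\log|a|=\log\max(|a|,|a^\#|).$$
The function $h$ is continuous on $\mathbb C$ and harmonic off $\mathbb T$. At infinity it equals $N\log|z|+O(1)$.

Let $\mathcal P$ be the set of positive definite elements of $\mathcal A$, and write $G_P=P^{1/2}GP^{-1/2}$. If $P=D^*D$, then $G_P$ and $DGD^{-1}$ have the same singular values. Let $\operatorname{dist}(P_1,P_2)$ be the least $x\ge0$ with $e^{-2x}P_1\preceq P_2\preceq e^{2x}P_1$.

A *field* is a continuous map $\mathbb T\to\mathcal P$. The inequality $G^*PG\prec P$ is linear in $P$. Hence, if $\beta(G)<1$, a partition of unity gives a field with $\|G_P\|\le1$.

A $\mathcal P$-valued function on an open set is *flat* if it is locally $D^*D$ with $D$ holomorphic, invertible and $\mathcal A$-valued. The distance between two flat functions is subharmonic, since it equals $\max(\log\|D_1D_2^{-1}\|,\log\|D_2D_1^{-1}\|)$.

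**Property 2** [5, 17] On a domain of the Riemann sphere bounded by an analytic Jordan curve, continuous $\mathcal P$-valued boundary data have a unique continuous extension that is flat inside.

For smooth data this is spectral factorization, applied block by block. Continuous data follow by uniform approximation and the maximum principle. For a field $P$, let $P^\natural$ denote its flat extension to both sides of $\mathbb T$.

**Definition 2** A field $P$ is *$K$-regular* if there is a flat $\tilde P$ on a neighbourhood of $\mathbb T$ such that $\operatorname{dist}(P^\natural,\tilde P)\le Kg$ there.

**Property 3** [7, 11] Let $W$ be a continuous positive definite matrix function on $\mathbb C$ such that $\xi^*W\xi$ is subharmonic for every local holomorphic column $\xi$. Let $\varphi$ be smooth, with $\varphi_{z\bar z}>0$ outside a finite set. For every smooth row $\alpha$ there is a smooth row $u$ with $\partial u/\partial\bar z=\alpha$ and
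$$\int_{\mathbb C}uW^{-1}u^*e^{-\varphi}\le\int_{\mathbb C}\frac{\alpha W^{-1}\alpha^*}{\varphi_{z\bar z}}\,e^{-\varphi},$$
provided the right side is finite.

For smooth $W$ this is the Hörmander–Demailly estimate, because the hypothesis says that $W^{-1}$ has nonnegative curvature. Mollification preserves the hypothesis and increases $W$, so a weak limit gives the general case; compare [14].

Next we define the smoothing operator. For small $t>0$, the set $\Gamma_t=\{|B|=e^{-t}\}$ is an analytic Jordan curve just inside $\mathbb T$. Its exterior $\Omega_t$ contains no pole of $G$. Given a field $P$, extend $P^\natural|_{\Gamma_t}$ flatly to $\Omega_t$, and let $SP$ be the restriction of this extension to $\mathbb T$. By the maximum principle, $S$ fixes constants and does not increase uniform distances.

Finally, for an integer $p\ge2$ and a matrix $H$, put
$$\Phi(H)=\operatorname{tr}\,(H^*H-I)_+^p,\qquad\kappa(H)=(\|H\|^2-1)_+ .$$

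**Lemma 1** (i) For Hermitian $L$, the function $\tau\mapsto\Phi(e^{\tau L}He^{-\tau L})$ is convex.

(ii) Let $P$ be a field, $z\in\mathbb T$, $H=G_{SP}(z)$ and $\kappa=\kappa(H)$. Then
$$\|H\|\le e^t\max_{\mathbb T}\|G_P\|,\qquad\Phi(H)\le\max_{\mathbb T}\Phi(G_P)+2p(1+\kappa)\kappa^{p-1}t .$$

**Proof** We have $\Phi=\sum_j\phi(\log\sigma_j)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values and $\phi(x)=(e^{2x}-1)_+^p$ is convex. Replace each term with $\sigma_j(H)>1$ by its tangent at $\log\sigma_j(H)$, and drop the other terms. This gives a function $\Psi\le\Phi$ with $\Psi(H)=\Phi(H)$, of the form
$$\Psi(H')=\text{const}+\sum_jc_j\log\|\wedge^jH'\|,\qquad c_j\ge0,\qquad c:=\sum_jc_j=2p(1+\kappa)\kappa^{p-1}.$$
Here $\wedge^jH'$ is the matrix of $j\times j$ minors, and the $c_j$ are the differences of consecutive tangent slopes. The composition of $\Psi$ with a holomorphic matrix function is subharmonic.

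For (i), $\Psi(e^{\zeta L}H'e^{-\zeta L})$ depends only on $\operatorname{Re}\zeta$, so it is convex. The function $\Phi$ is the supremum of all such $\Psi$.

For (ii), $B\wedge^jG$ is holomorphic in the unit disc, so $\Psi(G_{P^\natural})+c\log|B|$ is subharmonic there. Therefore $\Psi(G_{P^\natural})\le\max_{\mathbb T}\Phi(G_P)+ct$ on $\Gamma_t$. The maximum principle in $\Omega_t$ carries this bound to $H$. The same argument with $\log\|\cdot\|$ in place of $\Psi$ gives the norm bound. ∎

The next lemma supplies the correction. Its constants do not depend on $d$ or on the conditioning of $W$. Write $\Phi'(H;Q)$ for the derivative of $\Phi(e^{\tau Q}He^{-\tau Q})$ at $\tau=0$.

**Lemma 2** Suppose $H^*WH\preceq W$ for some $W\in\mathcal P$. Then there is $Q\in\mathcal A$ with $0\preceq Q\preceq I$ and
$$\Phi'(H;Q)\le-\frac{\kappa(H)^p}{6p}+16^{-p}\Phi(H).\tag{1}$$

**Proof** Take $Q=W(W+cI)^{-1}$, with $c>0$ to be chosen. Then
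$$y^*Qy=\min\{|y_0|^2+c^{-1}y_1^*Wy_1:\ y_0+y_1=y\}.$$
Apply this to $y=Hx$, $y_0=HQx$ and $y_1=H(I-Q)x$. Since $c^{-1}W(I-Q)=Q$, we obtain
$$H^*QH\preceq QYQ+Q-Q^2,\qquad Y=H^*H.\tag{2}$$

Let $\chi(s)=(s-1)_+^p$. Differentiation gives $\Phi'(H;Q)=2\operatorname{tr}[\chi'(Y)(H^*QH-YQ)]$. In an orthonormal eigenbasis of $Y$, with eigenvalues $s_j$, inequality (2) yields
$$-\tfrac12\Phi'(H;Q)\ge\sum_{j<l}|Q_{jl}|^2(s_j-s_l)(\chi'(s_j)-\chi'(s_l))+\sum_j\chi'(s_j)(s_j-1)(Q-Q^2)_{jj}.$$
For $x,y\ge0$, the Cauchy–Schwarz inequality applied to $\int_y^xs^{p/2-1}ds$ gives
$$p(x-y)(x^{p-1}-y^{p-1})\ge2(x^{p/2}-y^{p/2})^2 .$$
Put $X=(Y-I)_+^{p/2}$. Then $\|X\|^2=\kappa(H)^p$, and its Frobenius norm satisfies $\|X\|_F^2=\Phi(H)$. The last two inequalities give
$$-\tfrac12\Phi'(H;Q)\ge\|QX-XQ\|_F^2+2\operatorname{tr}[X^2(Q-Q^2)].$$

Now pass to an orthonormal eigenbasis of $W$, with eigenvalues $w_1\le\dots\le w_d$. There $Q=\operatorname{diag}(q_i)$, and the right side equals
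$$\sum_{i,j}|X_{ij}|^2(q_i+q_j-2q_iq_j).$$
Every bracket is nonnegative. Write $l\in[i,j]$ if $l$ lies between $i$ and $j$, in either order and including the ends. If $c=w_l$ and $l\in[i,j]$, then $\frac12$ lies between $q_i$ and $q_j$, so the bracket is at least $\frac12$. The best choice of $l$ therefore gives
$$-\Phi'(H;Q)\ge\theta:=\max_l\sum_{(i,j):\,l\in[i,j]}|X_{ij}|^2 .$$

Let $x$ be a unit eigenvector for the largest eigenvalue of $X$. Put $\delta=16^{-p}$ and $\ell_{ij}=\delta+\sum_{l\in[i,j]}|x_l|^2$. Then
$$\sum_{i,j}|X_{ij}|^2\ell_{ij}\le\theta+\delta\Phi(H),\qquad\sum_{i,j}\frac{|x_i|^2|x_j|^2}{\ell_{ij}}\le2\int_0^1\frac{ds}{\delta+s}\le6p .$$
For the second estimate, fix $i$ and compare the sums over $j\ge i$ and $j\le i$ with the integral. The Cauchy–Schwarz inequality now gives
$$\kappa(H)^p=(x^*Xx)^2\le6p(\theta+\delta\Phi(H)),$$
which proves (1). ∎

**Lemma 3** Let $0<\eta\le1$ and $A\ge1$. Let $P_0$ be a field that stays within distance $A$ of a constant and satisfies $\|G_{P_0}\|\le1$. Let $p\ge2$ satisfy
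$$2^p>d\qquad\text{or}\qquad2^p\ge13Ap/\eta .$$
Then there is a $(300p^2/\eta)$-regular field $P_1$ with $\|G_{P_1}\|\le e^\eta$.

**Proof** After a constant scaling of $G$, we may assume that the constant is $I$. Put $M=100p^2/\eta$, $R=A(M+1)$ and
$$\mathcal B=\{P\in\mathcal P:\operatorname{dist}(P,I)\le R\}.$$
The set $\mathcal B$ is compact and convex. Let $t$ be small, with $Mt\le1$, and put $\delta=t/A$.

*The fixed point.* Lemma 2 applies to $H=G(z)_P$ with $W=P^{-1/2}P_0(z)P^{-1/2}$. The left side of (1) is linear in $Q$. A partition of unity on $\mathbb T\times\mathcal B$ therefore gives a continuous $Q(z,P)\in\mathcal A$, with $0\preceq Q\preceq I$, that satisfies (1) with $t$ added on the right. Define
$$\hat P=P^{1/2}e^{2MtQ(z,P)}P^{1/2},\qquad\Theta(z,P)=\hat P^{1/2}\bigl(\hat P^{-1/2}P_0(z)\hat P^{-1/2}\bigr)^\delta\hat P^{1/2}.$$
Thus $\Theta$ is a weighted geometric mean of $\hat P$ and $P_0(z)$. This mean is monotone in both arguments, so
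$$\operatorname{dist}(\Theta,I)\le(1-\delta)(R+Mt)+\delta A\le R.$$
Moreover,
$$\operatorname{dist}(\Theta,P)\le Mt+\delta(R+Mt+A)\le3Mt .$$

The map $P\mapsto\Theta(\cdot,SP(\cdot))$ thus sends the set of $\mathcal B$-valued fields continuously into itself. Its image is equicontinuous, by Cauchy's estimates for the holomorphic factors in $\Omega_t$. Schauder's theorem gives a fixed point $P$, and
$$\operatorname{dist}(P,SP)\le3Mt\quad\text{on }\mathbb T.\tag{3}$$

*The norm at the fixed point.* Let $b=\max_{\mathbb T}\Phi(G_P)$ be attained at $z$. Put $H=G_{SP}(z)$, $\kappa=\kappa(H)$ and $L=2p(1+\kappa)\kappa^{p-1}$. Since $\Phi(G_{P_0})=0$, Lemma 1(i) gives $b\le(1-\delta)\Phi(e^{MtQ}He^{-MtQ})$. Hence
$$(1+\delta)b\le\Phi(H)+Mt\,\Phi'(H;Q)+o(t).$$
The error is uniform as $t\to0$, because $H$ and $Q$ stay in compact sets independent of $t$. Lemma 1(ii) gives $\Phi(H)\le b+Lt$. It follows that $\Phi(H)=b+O(t)$ and
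$$\frac bA\le L-\frac{M\kappa^p}{6p}+M16^{-p}\Phi(H)+o(1).\tag{4}$$
By the choice of $M$,
$$L-\frac{M\kappa^p}{12p}\le\begin{cases}-2p\kappa^p/\eta,&\kappa\ge\eta/2,\\ 3p(\eta/2)^{p-1},&\kappa<\eta/2.\end{cases}\tag{5}$$

Suppose first that $2^p>d$. Then $16^{-p}\Phi(H)\le8^{-p}\kappa^p\le\kappa^p/(12p)$. Since $b\ge0$, inequalities (4) and (5) force $\kappa<\eta/2$ for small $t$. Thus $b\le d(\eta/2)^p+O(t)$.

Suppose instead that $2^p\ge13Ap/\eta$. Then $M16^{-p}\le1/(2A)$, and (4) and (5) give
$$b\le6Ap(\eta/2)^{p-1}+o(1)\le\tfrac{12}{13}\eta^p+o(1).$$

In both cases $b<\eta^p$ for small $t$, so $\|G_P\|^2\le1+\eta$. Put $P_1=SP$. Lemma 1(ii) gives $\|G_{P_1}\|\le e^{t+\eta/2}\le e^\eta$.

*Regularity.* Let $\tilde P$ be the flat function on $\Omega_t$ that defines $SP$. It equals $P_1^\natural$ for $|z|\ge1$. On the ring between $\Gamma_t$ and $\mathbb T$, the function $\operatorname{dist}(P_1^\natural,\tilde P)$ is subharmonic, and it vanishes on $\mathbb T$. On $\Gamma_t$ it equals $\operatorname{dist}(P_1^\natural,P^\natural)$, which is at most $3Mt$ by (3). The function $g$ is harmonic on the ring, with boundary values $0$ and $t$. The distance is therefore at most $3Mg$. ∎

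For non-repeated structures, Lemma 3 can be used to bound its own parameter $A$.

**Lemma 4** Suppose the structure is non-repeated and $\beta(G)<1$. For $0<\eta\le1$ there is a field with $\|G_P\|\le e^\eta$ that stays within distance $C(N\lambda/\eta)^2$ of a constant.

**Proof** Let $P^\natural=\operatorname{diag}(e^{2v_i}I)$ come from a $K$-regular field. Each function $U=\pm v_i+Kh$ is harmonic off $\mathbb T$. Near $\mathbb T$ it dominates the harmonic function $\pm\tilde v_i+K\log|a|$, with equality on $\mathbb T$. Hence $U$ is subharmonic on $\mathbb C$.

By its growth at infinity, $U=c+\int\log|z-\zeta|\,d\tau(\zeta)$ for a positive measure $\tau$ on $\mathbb T$ of mass $KN$. On $\mathbb T$, the function $U$ therefore exceeds its mean $c$ by at most $KN\log2$. Also, $h$ has mean zero on $\mathbb T$ and satisfies $h\ge N\log(1-\rho)$ there. So $v_i$ differs from its mean by at most $KN\lambda$. Thus every $K$-regular field stays within $KN\lambda$ of a constant.

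Let $A(\eta)$ be the infimum of all $A\ge1$ for which some field with $\|G_P\|\le e^\eta$ stays within $A$ of a constant. Since $\beta(G)<1$, the number $A_*=\sup_{0<\eta\le1}\eta^2A(\eta)$ is finite. Apply the second alternative of Lemma 3 to $e^{-\eta}G$, with $A=2A(\eta)$. This gives
$$A(2\eta)\le CN\lambda\,\eta^{-1}\log^2(2A(\eta)/\eta).$$
For $\eta\le\frac12$ we deduce
$$(2\eta)^2A(2\eta)\le CN\lambda\,\eta\log^2(2A_*/\eta^3)\le CN\lambda\log^2(2A_*).$$
Hence $A_*\le CN\lambda\log^2(2A_*)$, and so $A_*\le C(N\lambda)^2$. ∎

**Lemma 5** Let $P$ be $K$-regular with $\|G_P\|\le\gamma$, and let $0<\eta\le1$. Then there is a filter $D=\sum_{j=0}^kD_jz^{-j}$, real if $G$ is real, such that
$$\|DGD^{-1}\|\le\gamma e^{\eta}\ \text{ on }\mathbb T,\qquad k\le CN\bigl(K+\eta^{-1}\log(2/\eta)\bigr).$$

**Proof** Put $W_j=e^{2jh}P^\natural$. For integers $j\ge2$, let $\mathcal H_j$ be the space of entire rows $f$ with
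$$\|f\|_j^2=\int_{\mathbb C}fW_j^{-1}f^*<\infty.$$
It consists of the row polynomials of degree at most $jN-2$. Let $\Pi_j=\sum f^*f$, summed over an orthonormal basis. Then
$$\xi^*\Pi_j(z)\xi=\max_{\|f\|_j\le1}|f(z)\xi|^2 .$$
Right multiplication by a unitary matrix commuting with $\mathcal A$ is an isometry of $\mathcal H_j$. Hence $\Pi_j(z)$ commutes with all such matrices, and it belongs to $\mathcal P$.

The maximum principle on each side of $\mathbb T$ gives $\|aG_{P^\natural}\|\le\gamma e^h$ on $\mathbb C$. Thus $f\mapsto faG$ maps $\mathcal H_j$ into $\mathcal H_{j+1}$ with norm at most $\gamma$. With $E_j=|a|^{-2j}\Pi_j$, this implies
$$G^*E_jG\preceq\gamma^2E_{j+1}\quad\text{on }\mathbb T.\tag{6}$$

We claim that, for integers $J\ge K+2$,
$$E_{2J}\preceq CJ^4E_J\quad\text{on }\mathbb T.\tag{7}$$
First, $W_{J-2}$ satisfies the hypothesis of Property 3. Off $\mathbb T$, the function $\xi^*W_{J-2}\xi$ is locally the squared norm of a holomorphic vector. Near $\mathbb T$ it dominates the subharmonic function $|a|^{2(J-2)}\xi^*\tilde P\xi$, with equality on $\mathbb T$.

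Fix $z_0\in\mathbb T$ and $f\in\mathcal H_{2J}$. Choose a smooth cutoff $0\le\omega(\zeta)\le1$, with gradient at most $CJ$, that equals $1$ for $|\zeta-B(z_0)|\le1/(4J)$ and $0$ for $|\zeta-B(z_0)|\ge1/(2J)$. Put
$$f_1=\omega(B)a^{-J}f,\qquad q=a-B(z_0)a^\#,\qquad\alpha=q^{-1}\frac{\partial f_1}{\partial\bar z},\qquad\varphi=\log(|a|^2+|a^\#|^2).$$
Here $f_1$ vanishes near the zeros of $aa^\#$, and $\alpha$ vanishes near the zeros of $q$. We have the following estimates.

- Everywhere, $|q|\le2e^h$ and $e^{2h}\le e^\varphi\le2e^{2h}$.
- On the support of $f_1$, $e^{2Jh}\le4|a|^{2J}$.
- On the support of $\alpha$, $|q|\ge e^h/(6J)$ and $|B|\le2$.

Since $\varphi_{z\bar z}=|B'|^2/(1+|B|^2)^2$, the factor $|B'|^2$ produced by differentiating the cutoff cancels. We obtain
$$\frac{\alpha W_{J-2}^{-1}\alpha^*}{\varphi_{z\bar z}}\,e^{-\varphi}\le CJ^4\,fW_{2J}^{-1}f^*.$$
Let $u$ be given by Property 3. Then $f_2=f_1-qu$ is entire, and the estimates above give $\|f_2\|_J^2\le CJ^4\|f\|_{2J}^2$. Since $q(z_0)=0$, we have $f_2(z_0)=a(z_0)^{-J}f(z_0)$. This proves (7).

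Choose $J\ge K+2$ with $e^{\eta J}\ge CJ^4$, where $C$ is the constant in (7). This is possible with $J=O(K+\eta^{-1}\log(2/\eta))$. Set
$$P_2=|a|^{4J}\sum_{j=J}^{2J-1}e^{-\eta j}E_j .$$
By (7), $e^{-2\eta J}E_{2J}\preceq e^{-\eta J}E_J$. Summing (6) therefore gives $G^*P_2G\preceq\gamma^2e^\eta P_2$.

On $\mathbb T$, the field $P_2$ is a positive definite trigonometric polynomial of degree at most $2JN$. If $G$ is real, adding $\overline{P_2(\bar z)}$ makes its coefficients real and preserves the inequality. The matrix Fejér–Riesz theorem, applied to each block, gives $P_2=D^*D$ with $D$ as required. ∎

**Proof of Theorem 1** Replace $G$ by $(1+\varepsilon/2)G$, so that $\beta(G)<1$, and put $\eta=\varepsilon/8$. Since $e^{3\eta}<1+\varepsilon/2$, Property 1 shows that it suffices to achieve $\|DGD^{-1}\|\le e^{3\eta}$.

For (i), apply Lemma 3 to any field with $\|G_{P_0}\|\le1$, using the least $p\ge2$ with $2^p>d$. Then apply Lemma 5.

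For (ii), start from the field of Lemma 4. Apply the second alternative of Lemma 3 to $e^{-\eta}G$, with $p\le C\log(2N\lambda/\varepsilon)$. Then apply Lemma 5. ∎

**Proof of Theorem 2** In both examples the ratio of two scalar entries $d_1,d_2$ of the filter is forced to oscillate. If the filter has order $k$, this ratio has degree at most $2k$.

(i) Put $n=\lfloor N/2\rfloor$, $\nu=\lfloor1/(20\varepsilon)\rfloor$, $r=1-1/(2\nu)$ and $\gamma=1+\varepsilon$. Define
$$T_\pm(z,\delta)=\frac45\,\frac{(1-r)\delta}{1-rz^{-n}\delta}\,(2+\delta^\nu)^{\pm1}.$$
Regard $\delta$ as a delay. A series connection realizes $T_\pm$ as $H_{22}+H_{21}\delta(I-\delta H_{11})^{-1}H_{12}$, with $\nu+1$ states. Its system matrix $H_\pm(z)$ is real and constant except for one entry $rz^{-n}$. For $z\in\mathbb T$, its state matrix has spectral radius below one.

Let $G$ be the direct sum of $H_+$ and $H_-$, arranged so that $H_+$ leads from scalar channel 1 to scalar channel 2 and $H_-$ leads back. Each state space carries one repeated scalar block. Then $d=2\nu+4$, and the McMillan degree is at most $2n$.

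For $|z|=|\delta|=1$, put $w=z^n$ and $s=|\delta-w|$. The Cauchy–Schwarz inequality gives
$$\frac{|T_\pm(z,\delta)|}{|2+w^\nu|^{\pm1}}\le\frac45\,\frac{(1-r)(1+\nu s)}{\sqrt{(1-r)^2+rs^2}}\le\frac45\sqrt{\frac32}<1 .$$
Choose $|d_1/d_2|=|2+w^\nu|$. The bounded real lemma supplies state scalings that make both pieces contractive. Hence $\beta(G)\le1$, and our example is $G/\gamma$.

Suppose $\|DGD^{-1}\|<\gamma$. A contractive system matrix has a contractive transfer function, so $|d_2/d_1|^{\pm1}|T_\pm(z,w/\gamma)|\le\gamma$. Since $4/(5\gamma(1+2\nu\varepsilon))\ge0.69$, this gives
$$0.69\,|2+w^\nu\gamma^{-\nu}|\le|d_1/d_2|\le|2+w^\nu\gamma^{-\nu}|/0.69 .$$
Here $\gamma^{-\nu}\ge0.95$. Thus $|d_1/d_2|>2$ where $z^{n\nu}=1$, and $|d_1/d_2|<1.6$ where $z^{n\nu}=-1$. The function $|d_1/d_2|^2-3$ has at least $2n\nu$ zeros on $\mathbb T$, and it has at most $4k$. Hence $k\ge n\nu/2$.

(ii) Put $n=\lfloor N/4\rfloor$ and $\nu=1/(30\sqrt\varepsilon)$. On $[-1,1]$ let
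$$\psi(x)=2\log(1+x/8)+5\varepsilon\cos\nu x,\qquad F_\pm=e^{\pm\psi}.$$
We have $\psi'^2\ge(\frac29-\frac1{180})^2>\frac2{49}+\frac1{180}\ge|\psi''|$, so both $F_\pm$ are convex. Also $|\psi|,|\psi'|\le0.3$, so $\max|F_\pm'|<\min F_\pm$.

Integration by parts now shows that the affine function
$$F_\pm(x)-\tfrac12\int_{-1}^1|x-c|F_\pm''(c)\,dc$$
is nonnegative at both endpoints. Hence $F_\pm$ is a positive mixture of the functions $|x-c|$ with $|c|\le1$. Choose finite sums
$$f_\pm(x)=\sum_jw_j^\pm|x-c_j^\pm|,\qquad w_j^\pm>0,\qquad|\log(f_\pm/F_\pm)|\le\varepsilon .$$

Take scalar channels 1 and 2, and one further channel for each term of each sum. For the $j$-th term of $f_+$, connect channel 1 to its channel with gain
$$\tfrac12\sqrt{w_j^+}\,(1-2c_j^+z^{-n}+z^{-2n}),$$
and connect its channel to channel 2 with gain $\sqrt{w_j^+}$. Use $f_-$ in the same way from channel 2 to channel 1. Up to permutations, the resulting $G$ is a direct sum of two columns and two rows. Its McMillan degree is at most $4n$.

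At $z\in\mathbb T$ put $x=\operatorname{Re}z^n$. By the Cauchy–Schwarz inequality, the product of the scaled norms of each column and its row has infimum $|d_2/d_1|^{\pm1}f_\pm(x)$ over the intermediate scalings. Balancing the four norms gives $\beta(G)=\max(f_+f_-)^{1/4}\le e^{\varepsilon/2}$. Our example is $e^{-\varepsilon/2}G/(1+\varepsilon)$.

A robust SPR filter for this example satisfies $|d_2/d_1|^{\pm1}f_\pm\le e^{3\varepsilon}$. Therefore $\bigl|\log|d_1/d_2|-\psi(x)\bigr|\le4\varepsilon$. So $|d_1/d_2|^2-(1+x/8)^4$ has the sign of $\cos\nu x$ wherever $\cos\nu x=\pm1$. As $z$ goes around $\mathbb T$, the variable $x$ sweeps $[-1,1]$ a total of $2n$ times. This produces at least $2n(2\nu/\pi-2)$ zeros, while there are at most $4k+8n$. Hence $k\ge n(\nu/\pi-3)$. ∎

**Remark 1** Theorem 1 gives a design method. For the stated $k$, the conditions $P\succ0$ and $G^*PG\prec P$ on an $\mathcal A$-valued trigonometric polynomial are linear matrix inequalities, by the Kalman–Yakubovich–Popov lemma. Their size is polynomial in $N$, $d$ and $1/\varepsilon$. No frequency grid, curve fit or choice of filter poles is needed. The order refers to the entries of $D$, so a realization may have up to $kd$ states.

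**Remark 2** The substitution $z=(\sigma+s)/(\sigma-s)$, for any $\sigma>0$, transfers both theorems to continuous time. The filter of Theorem 1 becomes a matrix polynomial divided by $(s+\sigma)^k$, and $\rho$ refers to the transformed poles.

**Remark 3** For $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_m)$, the characteristic polynomials $a\det(I-\Delta G)$ form a multilinear family of degree $N$. Under the margin hypothesis, Theorem 1(ii) bounds the filter order independently of $m$.

**Remark 4** The condition $\beta(G)<1$ is exact for the existence of a filter, but it is in general stronger than robust stability against constant $\Delta$ [12]. Real parameters are covered only as elements of complex discs. Scalings that exploit their realness are not treated here.

## 3 Conclusions

For complex structured uncertainty, frequency-wise scalings with relative margin $\varepsilon$ can always be replaced by one robust SPR filter of order $O(N\varepsilon^{-1}\log^2(2d/\varepsilon))$. Over all complex structures, this is optimal apart from the logarithmic factor. For non-repeated blocks, the dependence on $d$ can be exchanged for a logarithmic dependence on $N$ and a doubly logarithmic dependence on the damping.

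Two questions remain open. One is whether the logarithms can be removed. The other is the exact exponent of $1/\varepsilon$ for non-repeated blocks, which the two theorems place between $1/2$ and $1$.
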